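# Recursive Gradient Retraction without Replacement for Nonconvex Finite-Sum Optimization on Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite sums on Stiefel manifolds are usually minimized by reading shuffled data in passes, while the best complexity bounds assume independent samples. Yuan, Sun and Yuan give a Lipschitz-free and horizon-free method that finds an $\varepsilon$-critical point on $\mathrm{St}(n,r)$ with $\mathcal O(N+\sqrt N\varepsilon^{-2})$ component gradients under independent sampling. We remove the independence requirement. Under random reshuffling, our method RGR-RR has complexity $\mathcal O(N+\min\{p^{1/4}\sqrt N,\,N^{2/3}\}\varepsilon^{-2})$, where $p\le nr$ in general and $p=\log_2(2nr)$ for quadratic components. When the data are shuffled only once, RGR-SO has complexity $\tilde{\mathcal O}(N+\sqrt{nrN}\,\varepsilon^{-2})$. Both methods are Lipschitz-free and horizon-free, and neither uses vector transport. The best earlier bound known to us for variance reduction under either scheme is $\mathcal O(N\varepsilon^{-2})$. We also prove that the dimension-free exponent $2/3$ is optimal: in high dimension, every randomized algorithm that visits each component once per pass, in any order, needs $\tilde\Omega(N^{2/3}\varepsilon^{-2})$ visits. Sampling without replacement is therefore polynomially slower than independent sampling in the worst case.

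## 1 Introduction

Orthogonality constraints appear whenever a model learns a subspace or a frame. Examples include principal component analysis, matrix completion, and neural networks with orthogonal layers [1, 2]. The feasible set is the Stiefel manifold $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$, and training on $N$ data points leads to

$$\min_{X\in \mathrm{St}(n,r)} f(X)\triangleq\frac1N\sum_{i=1}^N f_i(X),\tag{1}$$

where each $f_i$ is smooth and possibly nonconvex.

Yuan, Sun and Yuan [1] introduced recursive gradient retraction (RGR) methods for this problem. Their finite-sum result [1, Theorem 1] gives the complexity $\mathcal O(N+\sqrt N\varepsilon^{-2})$ when each mini-batch is drawn independently of the past. Training software more often reads the data in *passes*, each of which lists every index once. Under **random reshuffling** (RR), each pass uses a new uniformly random permutation. Under **shuffle-once** (SO), one uniformly random permutation is used in all passes.

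• **Recursive Gradient Estimation.** The recursive estimator of SARAH [3] underlies SPIDER [4] and PAGE [5], which attain $\mathcal O(N+\sqrt N\varepsilon^{-2})$. SNVRG [6] attains this order up to logarithms with nested reference points. A Riemannian SPIDER appears in [7], and keeping the estimator in the ambient space goes back to [8]. Versions that do not need the smoothness constant are given in [9, 10, 11]. In Euclidean space the order is optimal, even for individually smooth components [12]. All of these upper bounds assume independent sampling.

• **Sampling without Replacement.** Within a pass, the iterate depends on the components already read, and those components cannot be read again. Gradient estimators are therefore biased. Reshuffled SGD has complexity $\mathcal O(N\varepsilon^{-2}+\sqrt N\varepsilon^{-3})$ [13]. Shuffled variance-reduced methods reach $\mathcal O(N\varepsilon^{-2})$ [14, 15], the same order as gradient descent. The closest precedent for our upper bounds is Shamir [16], who controls the bias by Rademacher complexity for convex problems and analyzes SVRG without replacement for least squares.

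• **Lower Bounds.** The lower bounds for shuffling that we know concern particular methods, chiefly SGD [17]. Koren et al. [18] show that one pass of SGD can end at a point that is bad for the very samples it used. Our construction forces a related effect on every algorithm. It borrows from fingerprinting arguments in privacy [19] the idea that an accurate high-dimensional average identifies its contributors. It also uses the hidden random directions and gated chains of [20, 21] and the batch oracle of [22].

• **Contributions.** **(i)** We prove that the complexity order of [1, Theorem 1] holds under RR on every fixed Stiefel manifold, and we give the dimension-free bound $\mathcal O(N+N^{2/3}\varepsilon^{-2})$ (Theorem 1). **(ii)** We obtain the $\sqrt N$ dependence, up to a logarithm, under SO (Theorem 2). **(iii)** We prove that the exponent $2/3$ cannot be lowered, so a $\sqrt N$ bound must depend on the dimension (Theorem 3). To our knowledge, (i) and (ii) are the first bounds of the form $N+o(N)\varepsilon^{-2}$ for general smooth nonconvex sums under these schemes. The improvement over [1] lies in the sampling hypothesis. We do not claim a faster rate under independent sampling.

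| Method | Sampling | Complexity |
|---|---|---|
| RGR-SPIDER [1] | independent | $\mathcal O(N+\sqrt N\varepsilon^{-2})$ |
| Reshuffled SGD [13] | RR | $\mathcal O(N\varepsilon^{-2}+\sqrt N\varepsilon^{-3})$ |
| Shuffled SVRG, SARAH [14, 15] | RR, SO | $\mathcal O(N\varepsilon^{-2})$ |
| **RGR-RR** (Theorem 1) | RR | $\mathcal O(N+\min\{p^{1/4}\sqrt N,N^{2/3}\}\varepsilon^{-2})$ |
| **RGR-SO** (Theorem 2) | SO | $\tilde{\mathcal O}(N+\sqrt{nrN}\,\varepsilon^{-2})$ |
| **Lower bound** (Theorem 3) | passes in any order, $n$ large | $\tilde\Omega(N^{2/3}\varepsilon^{-2})$ |

*Table 1. Cost of finding an $\varepsilon$-critical point. The results of [13, 14, 15] are Euclidean. A tilde hides logarithmic factors.*

## 2 Applications

The bound for RR depends on the following parameter.

**Definition 1.** A number $p\ge1$ is *admissible* if one of these conditions holds.

**(a)** Each component has the form $f_i(X)=\varphi_i(\Pi_iX)$, where $\Pi_i:\mathbb R^{n\times r}\to\mathbb R^p$ is linear and $\Pi_i\Pi_i^*=I_p$.

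**(b)** Each component is quadratic and $p=\log_2(2nr)$.

The value $p=nr$ is always admissible. The applications considered in [1] give the following values.

• **Principal Component Analysis.** On the manifold, the reconstruction error of a data row $A_i$ equals $-\frac12\|A_iX\|^2$ plus a constant. Hence $p=\min\{r,\log_2(2nr)\}$ is admissible.

• **Low-Rank Matrix Completion.** With the unconstrained factor fixed, the components are quadratic in $X$. Hence $p=\log_2(2nr)$ is admissible.

• **Orthogonal Convolutional Networks.** With smooth activations, one may take $p=nr$, the size of the constrained kernel. The $N^{2/3}$ bound applies however large the kernel is.

## 3 The Proposed Methods

### 3.1 Geometric Preliminaries

The tangent space at $X$ consists of the matrices $\Xi$ with $X^\top\Xi+\Xi^\top X=0$. We use the polar retraction $\mathrm{Retr}_X(\Xi)=(X+\Xi)(I+\Xi^\top\Xi)^{-1/2}$. The singular values of $X+\Xi$ are $\sqrt{1+\sigma_i(\Xi)^2}\ge1$. Thus $\mathrm{Retr}_X(\Xi)$ is the projection of $X+\Xi$ onto the spectral-norm unit ball, and

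$$\|\mathrm{Retr}_X(\Xi)-X\|\le\|\Xi\|,\qquad \|\mathrm{Retr}_X(\Xi)-X-\Xi\|\le\tfrac12\|\Xi\|^2.\tag{2}$$

For $G=XA+X_\perp B$, the matrix $Q=G-XG^\top X=X(A-A^\top)+X_\perp B$ is tangent, and

$$\langle G,Q\rangle\ge\tfrac12\|Q\|^2,\qquad \|Q\|\le2\|G\|.\tag{3}$$

### 3.2 RGR-RR Method

Both methods run in epochs of two passes. The first pass computes a full gradient. The second pass supports $q_j$ normalized steps of length $s_j$, where $j$ is the epoch number. Step $t$ reads a batch of $b_t$ indices and corrects the estimator of an earlier step $t^-$.

RGR-RR uses the SPIDER recursion with

$$t^-=t-1,\qquad b_t=q_j=q\triangleq\max\Big\{1,\Big\lfloor\tfrac12\max\{N^{1/3},N^{1/2}p^{-1/4}\}\Big\rfloor\Big\}.\tag{4}$$

The inner loop stops before the components already read can create a significant bias.

### 3.3 RGR-SO Method

Under SO the iterates may depend on every batch, so we cannot rely on errors cancelling. We use nested reference points, in the spirit of [6], so that each estimator contains few error terms.

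Let $\lambda_j=\log_2(2jNr)$, and let $q_j$ be the largest power of two not exceeding $\max\{1,\sqrt{N/(nr\lambda_j)}\}$. For $1\le t<q_j$, let $\ell_t$ be the largest power of two dividing $t$, and set

$$t^-=t-\ell_t,\qquad b_t=\big\lceil\tfrac N8(\ell_t/q_j)^{3/2}\big\rceil.\tag{5}$$

**Algorithm 1** (RGR-RR and RGR-SO). Set $X_0=X_{\rm init}$. For $j=1,2,\dots$:

- **(S1)** Read one pass and set $G_0=\nabla f(X_0)$.
- **(S2)** Begin another pass. For $t=0,\dots,q_j-1$:
  - If $t\ge1$, read the next $b_t$ indices as $\mathcal B_t$ and set
  $$G_t=G_{t^-}+\frac1{b_t}\sum_{i\in\mathcal B_t}\big(\nabla f_i(X_t)-\nabla f_i(X_{t^-})\big).$$
  - Set $Q_t=G_t-X_tG_t^\top X_t$ and $X_{t+1}=\mathrm{Retr}_{X_t}(-s_jQ_t/\|Q_t\|)$, with $0/0=0$.
- **(S3)** Let the pass finish, and rename $X_{q_j}$ as $X_0$.

After $E$ epochs there have been $T_E\triangleq q_1+\dots+q_E$ steps. The output $\hat X$ is the starting point of a uniformly chosen step.

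**Remark 1.** An epoch makes $2N$ visits to components, counting those it ignores, and evaluates at most $3N$ component gradients. We charge it a cost of $3N$. The default step length $s_j=T_j^{-1/2}$ uses no Lipschitz constant, target accuracy or horizon.

## 4 Convergence Analysis

### 4.1 Initial Theoretical Analysis

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^{n\times r}$, and $\|\nabla f\|\le C_f$ on $\mathrm{St}(n,r)$.

This follows from Assumption 1 of [1]. We keep the criterion used there.

**Definition 2.** Let $\operatorname{grad}f(X)=\nabla f(X)-X\nabla f(X)^\top X$. A random point $\hat X\in\mathrm{St}(n,r)$ is *$\varepsilon$-critical* if $\mathbb E\|\operatorname{grad}f(\hat X)\|\le\varepsilon$.

Let $\Delta\ge f(X_{\rm init})-\min f$ and $\bar\Delta=\max f-\min f\le2C_f\sqrt r$, with extrema taken over the manifold.

**Lemma 1** (Descent, proof in C.1). Suppose that $\mathbb E\|G_t-\nabla f(X_t)\|\le c_0Ls_j$ at every step of every epoch $j$. Put $H=(4c_0+1)L+C_f$.

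**(a)** If $s_j=T_j^{-1/2}$, then $\mathbb E\|\operatorname{grad}f(\hat X)\|\le2(\bar\Delta+H)/\sqrt{T_E}$.

**(b)** If $s_j=s$ for all $j$, then $\mathbb E\|\operatorname{grad}f(\hat X)\|\le2\Delta/(sT_E)+Hs$.

### 4.2 Analysis for RGR-RR

Fix an epoch and condition on everything before its second pass. Put $a_i(X)=\nabla f_i(X)-\nabla f_i(X_0)$, and let $a_S$ be the average of $a_i$ over $i\in S$. Let $V_t$ be the set of indices still unread after $t$ batches.

The analysis has two stages. The estimator tracks the *unread* components without bias, and the unread components represent the whole sum uniformly near $X_0$.

**Lemma 2** (Tracking the unread components, proof in C.2). The sequence $Z_t=G_t-G_0-a_{V_t}(X_t)$, $0\le t<q$, is a martingale, and $\mathbb E\|Z_t\|\le2Ls_j$.

**Lemma 3** (Local discrepancy, proof in C.3). Let $p$ be admissible and let $U$ be a uniformly random $m$-subset of $[N]$. For every $\rho>0$,

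$$\mathbb E\sup_{\|X-X_0\|\le\rho}\Big\|\sum_{i\in U}(a_i-a_{[N]})(X)\Big\|\le L\rho\min\{2m,8\sqrt{mp}\}.$$

**Theorem 1** (Complexity under random reshuffling, proof in C.4). Let Assumption 1 hold and let $p$ be admissible. Put $H=25L+C_f$ and $M_N=\min\{p^{1/4}\sqrt N,N^{2/3}\}$.

**(a)** With $s_j=T_j^{-1/2}$, RGR-RR satisfies $\mathbb E\|\operatorname{grad}f(\hat X)\|\le2(\bar\Delta+H)/\sqrt{T_E}$ for every $E$. It returns an $\varepsilon$-critical point at cost at most
$$3N+48M_N(\bar\Delta+H)^2\varepsilon^{-2}.$$

**(b)** With $s_j=\varepsilon/(2H)$, the cost is at most $3N+96M_NH\Delta\,\varepsilon^{-2}$.

**(c)** If the indices in (S2) are drawn independently and uniformly, then (a) and (b) hold with $p=1$ for all instances.

**Remark 2.** Part (c) recovers the order in [1, Theorem 1]. The proof given there has a constant containing $\hat\eta^{\,q-1}$, with $\hat\eta>1$ and $q=\lceil\sqrt N\rceil$. The constants above do not depend on $N$.

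### 4.3 Analysis for RGR-SO

**Lemma 4** (Estimation error, proof in C.5). The batches in (5) fit within one pass. Under SO with $s_j=T_j^{-1/2}$, we have $\mathbb E\|G_t-\nabla f(X_t)\|\le c_0Ls_j$ for an absolute constant $c_0$.

**Theorem 2** (Complexity under a single shuffle, proof in C.6). Let Assumption 1 hold, and put $A=(\bar\Delta+L+C_f)^2\varepsilon^{-2}$. With $s_j=T_j^{-1/2}$, RGR-SO returns an $\varepsilon$-critical point at cost

$$\mathcal O\Big(N+A\sqrt{nrN\log\big(Nr(2+A)\big)}\Big),$$

where the hidden constant is absolute.

## 5 Lower Bound

### 5.1 Statement

**Definition 3.** A *$(P,K)$-algorithm* makes $P$ passes. In each pass it visits each index at most once, in an order that it may choose randomly and adaptively. At a visit to $i$, it submits up to $K$ points of $\mathbb R^{n\times r}$ simultaneously and receives $f_i$ and $\nabla f_i$ at those points. It then outputs any $\hat X\in\mathrm{St}(n,r)$. Its memory and computation are unrestricted.

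Simultaneous queries to a sample are the convention of [22]. The class contains Algorithm 1 and the shuffled versions of SGD, SVRG, SARAH, SPIDER and PAGE.

**Theorem 3** (Lower bound, proof in D.4). There is an absolute constant $C$ with the following property. For all integers $N\ge C$ and $P,K,r\ge1$, there exist $n$, a point $X_{\rm init}$, numbers $\varepsilon,\Delta>0$ with

$$\Delta\,\varepsilon^{-2}\le P\,N^{1/3}\log^CN,$$

and a random instance of (1), such that:

**(a)** in every realization, each $f_i$ and each $\nabla f_i$ is $1$-Lipschitz on $\mathbb R^{n\times r}$, and $f(X_{\rm init})-\min f\le\Delta$;

**(b)** every $(P,K)$-algorithm has $\mathbb E\|\operatorname{grad}f(\hat X)\|>\varepsilon$.

**Remark 3.** A method that reads the data in complete passes thus needs more than $NP\ge N^{2/3}\Delta\varepsilon^{-2}/\log^CN$ visits. This matches Theorem 1(b) up to the logarithmic factor. With independent sampling, Theorem 1(c) solves the same instances at cost $\tilde{\mathcal O}(N+N^{5/6}P)$.

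### 5.2 Construction

The instance is a chain of $P$ stages, each of which takes a pass to cross. Within a stage, each component reveals a noisy copy of a hidden vector, and about $N^{2/3}$ copies are needed to estimate it. Stationarity forces the algorithm to place such an estimate in a high tensor power, which identifies the components that contributed. Only those components reveal the next stage, and they have already been read.

Throughout, $N$ is larger than an absolute constant, and

$$k=N^{1/3},\qquad J=\lceil\log_2N\rceil,\qquad\beta=J^{-1},\qquad\delta=J^{-4},\qquad\kappa=J^{-30}.$$

**Spaces.** Let $\mathbb H=\mathbb Ro\oplus\mathbb R^d$, where $o$ is an extra standard basis vector and $d$ will be chosen last. Put $\mathbb H_\ell=\mathbb H^{\otimes2^\ell}$ and $\mathbb Y=\mathbb H_0\oplus\dots\oplus\mathbb H_J$. For a matrix $M$ on $\mathbb H$, let $M^{(\ell)}$ be the average, over the $2^\ell$ tensor positions, of $M$ acting in that position. For $a\in\mathbb R^d$, put $S[a]=oa^\top+ao^\top$. Then $\|S[a]^{(\ell)}\|_{\rm op}\le\|a\|$.

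**Keys.** Let $b=d^{-1/2}(1,\dots,1)\in\mathbb R^d$. A *key* is an orthonormal family $(e,u_1,\dots,u_N)$ in $\mathbb R^d$ that is orthogonal to $b$. It is *regular* if $\|(b+\beta e)_-\|\le J^{-20}$. Define

$$w_i=e+ku_i,\qquad \bar w=\frac1N\sum_iw_i,\qquad h=\frac{ke-\sum_iu_i}{\sqrt{k^2+N}}.$$

Then $\|\bar w-e\|=N^{-1/6}$, and the unit vector $h$ is orthogonal to every $w_i$.

**The tensor potential.** For $y=(y_0,\dots,y_J)\in\mathbb Y$, define

$$\begin{aligned}W(y;w)={}&\sum_{\ell=0}^J\Big[\tfrac14\|y_\ell\|^4-\tfrac12\big\langle y_\ell,S[b+\beta w]^{(\ell)}y_\ell\big\rangle+\tfrac12J^{20}\|(y_\ell)_-\|^2\Big]\\&-\delta\langle o,y_0\rangle-\delta\sum_{\ell=1}^J\langle y_{\ell-1}\otimes y_{\ell-1},y_\ell\rangle.\end{aligned}$$

This function is affine in $w$. For $x\in\mathbb H_J$, put $\mathcal E(x)=\langle x,(ee^\top)^{(J)}x\rangle$.

**Lemma 5** (Stationarity forces correlation with $e$, proof in D.1). If the key is regular and $\|\nabla_yW(y;\bar w)\|\le J^{-15}$, then $\mathcal E(y_J)\ge\beta^2/64$.

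**Detectors.** Extend the key to an orthonormal basis of $\mathbb H$. The words $\alpha$ of length $2^J$ over this basis index an orthonormal basis of $\mathbb H_J$. Let $\#\alpha$ be the number of distinct $u_i$ occurring in $\alpha$.

For $i\in[N]$, let $D_i$ be diagonal in this basis, with entries $\mathbf 1\{u_i\in\alpha\}\,k^2/\max\{k^2,\#\alpha\}$. Let $D_0=I-(I-hh^\top)^{\otimes2^J}$. Define

$$\phi_i(x)=\big(\|D_i^{1/2}x\|-1/N\big)_+^2\quad(0\le i\le N),\qquad \chi_i=k\phi_i+\phi_0,\qquad\bar\chi=\frac1N\sum_{i=1}^N\chi_i.$$

**Lemma 6** (Correlation activates the detectors, proof in D.2). The gradients $\nabla\chi_i$ and $\nabla\bar\chi$ vanish at $0$ and are Lipschitz with constants $4k$ and $4$, respectively. Moreover, $\bar\chi(x)\ge\mathcal E(x)/50-2/N$ for all $x\in\mathbb H_J$.

**The chain.** Fix nondecreasing $C^2$ functions with first and second derivatives bounded by an absolute constant:

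- $\Psi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$.
- $\Phi:\mathbb R\to[0,3J]$ has $\Phi'=1$ on $[-2J,1]$.
- $\omega:[0,\infty)\to[0,\infty)$ equals $0$ on $[0,J]$ and has $\omega'=1$ on $[2J,\infty)$.
- $\varsigma:[0,\infty)\to[0,3J]$ is the identity on $[0,2J]$.

For $y\in\mathbb Y$, write $\tilde y=\varsigma(\|y\|)\,y/\|y\|$, with $\tilde 0=0$. For each stage $g\in[P]$, independently draw a uniformly random key and a uniformly random unit vector $v^g\in\mathbb R^d$. The variable is $\xi=(y^g,z^g)_{g\in[P]}$, where $y^g\in\mathbb Y$ and $z^g\in\mathbb R^d$. With $t_0=1$ and $t_g=\langle v^g,z^g\rangle$, set

$$F_i(\xi)=\sum_{g=1}^P\Big[\Psi(t_{g-1})\big(W(\tilde y^g;w_i^g)-J^{23}\big)-J^{-20}\Phi(t_g)\chi_i^g(\tilde y_J^g)+\omega(\|y^g\|)+\omega(\|z^g\|)\Big].\tag{6}$$

The average $F=\frac1N\sum_iF_i$ has the same form, with $\bar w^g$ and $\bar\chi^g$ in place of $w_i^g$ and $\chi_i^g$.

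**Lemma 7** (No early stationary point, proof in D.3). If all keys are regular, $t_P<1$ and $0\le\mu\le\kappa$, then $\|\nabla F(\xi)+\mu\xi\|\ge\kappa$.

The term $\mu\xi$ allows us to transfer $F$ to the manifold.

## 6 Conclusion

On every fixed Stiefel manifold, recursive gradient retraction keeps the complexity $\mathcal O(N+\sqrt N\varepsilon^{-2})$ under random reshuffling. Under a single shuffle it keeps this complexity up to a logarithm. Uniformly over dimensions, the optimal coefficient of $\varepsilon^{-2}$ under random reshuffling is $N^{2/3}$, up to logarithms.

Our hard instances have dimension at least exponential in $N$, so they do not show that the factor $p^{1/4}$ is sharp. We also leave open the dimension-free complexity under a single shuffle.

## Appendix

Appendix A fixes notation and Appendix B states known tools. Appendices C and D prove the results of Sections 4 and 5.

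## A Notations

The norm $\|\cdot\|$ is Euclidean, which for matrices means the Frobenius norm. The operator norm is $\|\cdot\|_{\rm op}$, and $[N]=\{1,\dots,N\}$. Vector inequalities and the parts $x_\pm=\max\{\pm x,0\}$ are taken entrywise in the standard product basis. The symbol $\preceq$ denotes the semidefinite order. Constants hidden by $\mathcal O$ in the proofs are absolute.

## B Relevant Lemmas

**Lemma 8** ([23, Theorem 4]; see [24] for vectors). Take a finite population in a normed space and a continuous convex function $\varphi$. The expectation of $\varphi$ at the sum of $m$ draws without replacement is at most its expectation at the sum of $m$ independent draws.

**Lemma 9** (Vector contraction [25]). Let $\psi_i:\mathcal S\to\mathbb R$ and $\theta_i:\mathcal S\to\mathbb R^a$, with $\mathcal S$ countable, satisfy $|\psi_i(s)-\psi_i(s')|\le\|\theta_i(s)-\theta_i(s')\|$. For independent signs $\epsilon_i$ and independent vectors of independent signs $\boldsymbol\epsilon_i$,

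$$\mathbb E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_i\langle\boldsymbol\epsilon_i,\theta_i(s)\rangle.$$

**Lemma 10** ([26, Theorem 4.1.1]). If $H_1,\dots,H_m$ are symmetric $a\times a$ matrices with $\|H_i\|_{\rm op}\le L$, then $\mathbb E\|\sum_i\epsilon_iH_i\|_{\rm op}\le L\sqrt{2m\ln(2a)}$.

**Lemma 11** (Discrete Picone inequality). Let $M$ be symmetric with nonnegative entries. Let $A,x\ge0$, with $x>0$ on the support of $A$. Put $\psi_a=A_a^2/x_a$ on that support and $\psi_a=0$ elsewhere. Then $\langle\psi,Mx\rangle\ge\langle A,MA\rangle$.

*Proof.* Discard the indices outside the support, and use $A_a^2x_c/x_a+A_c^2x_a/x_c\ge2A_aA_c$. ∎

## C Proofs of Section 4

### C.1 Proof of Lemma 1

Put $e_t=\|G_t-\nabla f(X_t)\|$. By (3), $\|Q_t-\operatorname{grad}f(X_t)\|\le2e_t$. If $Q_t\ne0$, then (3) also gives

$$\langle\nabla f(X_t),Q_t\rangle/\|Q_t\|\ge\tfrac12\|Q_t\|-e_t\ge\tfrac12\|\operatorname{grad}f(X_t)\|-2e_t.$$

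Smoothness and (2) now yield

$$\|\operatorname{grad}f(X_t)\|\le\frac2{s_j}\big(f(X_t)-f(X_{t+1})\big)+4e_t+(L+C_f)s_j.$$

This also holds when $Q_t=0$. Sum over all steps and take expectations. For (b), the function values telescope. For (a), summation by parts bounds their total by $2\bar\Delta/s_E$, and $\sum_jq_jT_j^{-1/2}\le2\sqrt{T_E}$. Divide by $T_E$. ∎

### C.2 Proof of Lemma 2

We adapt the classical martingale of the unsampled mean [27] to a moving argument. Since $Z_0=0$, we may assume $q\ge2$. Then $q^2\le N/4$ and $|V_t|\ge N/2$. The partition $V_{t-1}=\mathcal B_t\cup V_t$ gives

$$a_{V_t}=a_{V_{t-1}}-\frac q{|V_t|}\big(a_{\mathcal B_t}-a_{V_{t-1}}\big).$$

Also $G_t-G_{t-1}=a_{\mathcal B_t}(X_t)-a_{\mathcal B_t}(X_{t-1})$. Therefore

$$Z_t-Z_{t-1}=c_{\mathcal B_t}-c_{V_{t-1}},\qquad c_i\triangleq a_i(X_t)-a_i(X_{t-1})+\frac q{|V_t|}a_i(X_t),$$

where $c_S$ is the average over $S$.

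The point $X_t$, and hence every $c_i$, is determined by $\mathcal B_1,\dots,\mathcal B_{t-1}$. Given these batches, $\mathcal B_t$ is a uniform $q$-subset of $V_{t-1}$. So the increment has conditional mean zero.

By (2), $\|c_i\|\le Ls_j+(2q/N)Lqs_j\le2Ls_j$. By Lemma 8, the increment has conditional second moment at most $4L^2s_j^2/q$. Summing fewer than $q$ orthogonal increments gives $\mathbb E\|Z_t\|^2\le4L^2s_j^2$. ∎

### C.3 Proof of Lemma 3

The bound $2mL\rho$ follows from $\|a_i(X)\|\le L\rho$. For the other bound, apply Lemma 8 in the space of continuous functions on the ball, and then symmetrize. The left side is at most $2\mathbb E\mathcal R$, where $i_1,\dots,i_m$ are independent uniform indices and

$$\mathcal R=\sup_{\|X-X_0\|\le\rho,\ \|Y\|\le1}\ \sum_{l=1}^m\epsilon_l\langle Y,a_{i_l}(X)\rangle.$$

By continuity we may take the supremum over a countable dense set. Condition on the indices.

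In case (a) of Definition 1, $\varphi_i=f_i\circ\Pi_i^*$ is $L$-smooth. Hence

$$|\langle Y,a_i(X)\rangle-\langle Y',a_i(X')\rangle|\le L\|\Pi_i(X-X')\|+L\rho\|\Pi_i(Y-Y')\|.$$

Apply Lemma 9 with $\theta_l(X,Y)=\sqrt2L\big(\Pi_{i_l}(X-X_0),\,\rho\Pi_{i_l}Y\big)$. This gives

$$\mathbb E\mathcal R\le4L\rho\,\mathbb E\Big\|\sum_l\Pi_{i_l}^*\boldsymbol\epsilon_l\Big\|\le4L\rho\sqrt{mp}.$$

In case (b), $\mathcal R=\rho\|\sum_l\epsilon_l\nabla^2f_{i_l}\|_{\rm op}$, and Lemma 10 gives the same bound. ∎

### C.4 Proof of Theorem 1

If $q=1$, the estimator is exact. Otherwise, use $\nabla f(X_t)=G_0+a_{[N]}(X_t)$ to write

$$G_t-\nabla f(X_t)=Z_t-\frac1{|V_t|}\sum_{i\notin V_t}(a_i-a_{[N]})(X_t).$$

The set $[N]\setminus V_t$ is a uniform subset of size $tq\le q^2$, and $\|X_t-X_0\|\le qs_j$. Lemmas 2 and 3 and the choice (4) give

$$\mathbb E\|G_t-\nabla f(X_t)\|\le2Ls_j+Ls_j\min\Big\{\frac{4q^3}N,\frac{16q^2\sqrt p}N\Big\}\le6Ls_j.$$

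So Lemma 1 applies with $c_0=6$. It suffices to have $T_E\ge T$, where $T=4(\bar\Delta+H)^2\varepsilon^{-2}$ in (a) and $T=8H\Delta\varepsilon^{-2}$ in (b). Since $q\ge N/(4M_N)$, the cost is at most $3N(1+T/q)\le3N+12M_NT$.

Under independent sampling, $G_t-\nabla f(X_t)$ is itself a martingale. Its increments have second moment at most $L^2s_j^2/q$, so its expected norm is at most $Ls_j$ for any $q$. This proves (c). ∎

### C.5 Proof of Lemma 4

Write $q=q_j$ and $s=s_j$. We may assume $q\ge2$, so that $q\le\sqrt{N/(nr\lambda_j)}$ and $q\le N/2$. Each power of two $\ell<q$ occurs $q/(2\ell)$ times among the $\ell_t$. Hence

$$\sum_tb_t\le q+\frac N{16}\sum_\ell(\ell/q)^{1/2}\le N.$$

Put $r_i=\nabla f_i-\nabla f$, which is $2L$-Lipschitz. Fix $t$, let $\rho=\ell_ts$, and define

$$\Omega_t=\sup\Big\{\Big\|\frac1{b_t}\sum_{i\in\mathcal B_t}\big(r_i(X)-r_i(Y)\big)\Big\|:\ X,Y\in\mathrm{St}(n,r),\ \|X-Y\|\le\rho\Big\}.$$

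The batch occupies deterministic positions in the permutation, so it is a uniform $b_t$-subset.

Take a $(\rho/\sqrt N)$-net of the manifold with at most $(1+2\sqrt{rN}/\rho)^{nr}$ points. Rounding $X$ and $Y$ to the net changes the norm by at most $4L\rho/\sqrt N$ and leaves them within $3\rho$ of each other. Take also a $\frac12$-net of unit directions with at most $5^{nr}$ points. Maximizing over it computes norms up to a factor of two.

For a fixed net pair and direction, we obtain an average of centered terms bounded by $6L\rho$. By Lemma 8 and Hoeffding's lemma, it is sub-Gaussian with variance parameter $36L^2\rho^2/b_t$. Since $\rho\ge s\ge(jN)^{-1/2}$, the logarithm of the number of choices is $\mathcal O(nr\lambda_j)$. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\Omega_t=\mathcal O\Big(L\ell_ts\sqrt{nr\lambda_j/b_t}\Big)=\mathcal O\big(Ls(\ell_t/q)^{1/4}\big).$$

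The error $\|G_t-\nabla f(X_t)\|$ is at most the sum of $\Omega_{t'}$ over the nonzero terms of $t,t^-,(t^-)^-,\dots$. The values $\ell_{t'}$ along this sequence are distinct powers of two. The expected sum is therefore $\mathcal O(Ls)$. ∎

### C.6 Proof of Theorem 2

By Lemmas 1 and 4, it suffices to have $T_E\ge cA$ for an absolute constant $c$. Let $E$ be the first such epoch. Then $E\le1+cA$. Since $q_j$ is nonincreasing, also $E-1\le cA/q_E$. The cost $3NE$ has the stated order because $q_E\ge\frac12\sqrt{N/(nr\lambda_E)}$. ∎

## D Proofs of Section 5

### D.1 Proof of Lemma 5

View $y_{\ell+1}$ as a matrix on $\mathbb H_\ell$. With $y_{J+1}=0$, and with $o$ in place of $y_{-1}\otimes y_{-1}$,

$$\nabla_\ell W=\|y_\ell\|^2y_\ell-S[b+\beta\bar w]^{(\ell)}y_\ell-J^{20}(y_\ell)_--\delta\,y_{\ell-1}\otimes y_{\ell-1}-\delta(y_{\ell+1}+y_{\ell+1}^\top)y_\ell.$$

*Step 1: reduction to nonnegative vectors.* Let $\rho=\max_\ell\|y_\ell\|$. If $\rho\ge2$, pairing $\nabla_\ell W$ with $y_\ell$ at a maximizing $\ell$ gives $\rho^4-2\rho^2-3\delta\rho^3\le J^{-15}\rho$, which is false. So $\rho<2$. The gradient formula then gives $\|(y_\ell)_-\|\le13J^{-20}$.

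Put $x_\ell=(y_\ell)_+$, $\nu_\ell=\|x_\ell\|^2$, $a=(b+\beta e)_+$ and $M=S[a]$. Each $M^{(\ell)}$ is symmetric, has nonnegative entries, and has operator norm at most $2$. By regularity, $\|M-S[b+\beta\bar w]\|_{\rm op}\le2J^{-20}$. Therefore

$$\nu_\ell x_\ell=M^{(\ell)}x_\ell+\delta A_\ell+\delta B_\ell+J^{20}(y_\ell)_-+\zeta_\ell,\qquad\|\zeta_\ell\|\le J^{-14}.\tag{7}$$

Here $A_0=o$, $A_\ell=x_{\ell-1}\otimes x_{\ell-1}$ for $\ell\ge1$, and $B_\ell=(x_{\ell+1}+x_{\ell+1}^\top)x_\ell$. These vectors are nonnegative, with $\|A_\ell\|\le4$ and $\|B_\ell\|\le8$.

Pair (7) with $x_\ell$, which is orthogonal to $(y_\ell)_-$. Whenever $\nu_\ell\ge1$, we get

$$\theta_\ell\triangleq\langle x_\ell,M^{(\ell)}x_\ell\rangle/\nu_\ell\ge\nu_\ell-25\delta.\tag{8}$$

*Step 2: the first layer.* The unit vector $\psi=(o+a/\|a\|)/\sqrt2$ is nonnegative and satisfies $M\psi=\|a\|\psi$. Pairing it with (7) for $\ell=0$ gives

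$$(\nu_0-\|a\|)\langle\psi,x_0\rangle\ge\delta/\sqrt2-J^{-14}>0.$$

Hence $\nu_0>\|a\|\ge\sqrt{1+\beta^2}-J^{-20}\ge1+\beta^2/3$.

*Step 3: the later layers.* Suppose that $\nu_{\ell-1}\ge1$, and write $A=A_\ell$. Then $\|A\|\ge1$ and $\langle A,M^{(\ell)}A\rangle=\theta_{\ell-1}\|A\|^2$.

Define $\psi=A^2/(x_\ell+\delta^2A)$ entrywise on the support of $A$, and $\psi=0$ elsewhere. Then $0\le\psi\le A/\delta^2$, so $\|\psi\|^2\le\langle\psi,A\rangle/\delta^2$. Also $\langle\psi,x_\ell\rangle\le\|A\|^2$.

Pair (7) with $\psi$, drop nonnegative terms, and apply Lemma 11 to $x_\ell+\delta^2A$. This gives

$$\nu_\ell\|A\|^2\ge\theta_{\ell-1}\|A\|^2-\delta^2\langle\psi,M^{(\ell)}A\rangle+\delta\langle\psi,A\rangle-J^{-14}\|\psi\|.$$

The two subtracted terms satisfy

$$\delta^2\langle\psi,M^{(\ell)}A\rangle\le2\delta\|A\|\sqrt{\langle\psi,A\rangle}\le\delta\langle\psi,A\rangle+\delta\|A\|^2,\qquad J^{-14}\|\psi\|\le J^{-6}\|A\|\le\delta\|A\|^2.$$

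So $\nu_\ell\ge\theta_{\ell-1}-2\delta\ge\nu_{\ell-1}-27\delta$, by (8). The total loss is $\mathcal O(J^{-3})=o(\beta^2)$. By induction, every $\nu_\ell\ge1$, and $\theta_J\ge1+\beta^2/3-\mathcal O(J^{-3})$.

*Step 4: conclusion.* Replacing $x_J$ by $y_J$ and $M$ by $S[b+\beta e]$ changes the Rayleigh quotient by $\mathcal O(J^{-20})$. Hence

$$(1+\beta^2/4)\|y_J\|^2\le\big\langle y_J,S[b+\beta e]^{(J)}y_J\big\rangle\le\|y_J\|^2+2\beta\|y_J\|\sqrt{\mathcal E(y_J)}.$$

The last step uses Cauchy–Schwarz in each position, followed by Jensen's inequality. Since $\|y_J\|\ge1$, we obtain $\sqrt{\mathcal E(y_J)}\ge\beta/8$. ∎

### D.2 Proof of Lemma 6

Put $\bar D=k^{-2}\sum_{i=1}^ND_i$. It is diagonal with entries $\bar D(\alpha)=\min\{1,\#\alpha/k^2\}$. Thus $0\preceq\bar D\preceq I$ and $0\preceq D_i\preceq I$. Since $N=k^3$, we have $\bar\chi=k^{-2}\sum_{i\ge1}\phi_i+\phi_0$.

The function $\phi_i(x)$ is the squared distance from $D_i^{1/2}x$ to a ball centered at $0$. So both $\phi_i$ and $\langle x,D_ix\rangle-\phi_i$ are convex, and $\nabla\phi_i$ is $2$-Lipschitz and vanishes at $0$. Likewise, both $\bar\chi$ and $\langle x,(\bar D+D_0)x\rangle-\bar\chi$ are convex. This proves the claims about the gradients.

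For the inequality, first suppose that $D_0x=0$. Then the contraction of $x$ with $h$ vanishes in every position. Fix a position and a word $\alpha'$ on the remaining positions. In the basis of words,

$$k\,x(\alpha',e)=\sum_{i=1}^Nx(\alpha',u_i).$$

If $\#\alpha'\ge k^2$, then $x(\alpha',e)^2=\bar D(\alpha',e)\,x(\alpha',e)^2$. If $\#\alpha'<k^2$, Cauchy–Schwarz gives

$$x(\alpha',e)^2\le\frac{2\,\#\alpha'}{k^2}\sum_{u_i\in\alpha'}x(\alpha',u_i)^2+\frac{2N}{k^2}\sum_{u_i\notin\alpha'}x(\alpha',u_i)^2.\tag{9}$$

Sum over all positions and all $\alpha'$. The left sides add up to $2^J\mathcal E(x)$. We bound the total coefficient of $x(\alpha)^2$ on the right, for a full word $\alpha$.

- The case $\#\alpha'\ge k^2$ and the first sum in (9) together contribute at most $2\bar D(\alpha)$ per position.
- The second sum in (9) contributes only at positions holding a letter $u_i$ that occurs exactly once in $\alpha$. There are at most $\#\alpha$ such positions, and they contribute only if $\#\alpha<k^2+1\le2k^2$. Their total is at most $2N\#\alpha/k^2\le4N\bar D(\alpha)$.

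Since $N\le2^J$, it follows that $\mathcal E(x)\le6\langle x,\bar Dx\rangle$.

For general $x$, apply this bound to $x-D_0x$, noting that $D_0$ is an orthogonal projection. The function $\sqrt{\mathcal E}$ is a seminorm bounded by the norm. Hence

$$\sqrt{\mathcal E(x)}\le\sqrt6\,\|\bar D^{1/2}x\|+(\sqrt6+1)\|D_0x\|\le5\sqrt{\langle x,(\bar D+D_0)x\rangle}.$$

Finally, $(s-1/N)_+^2\ge s^2/2-N^{-2}$ for $s\ge0$. Therefore

$$\bar\chi(x)\ge\tfrac12\langle x,(\bar D+D_0)x\rangle-(k+1)N^{-2}\ge\mathcal E(x)/50-2/N.\qquad∎$$

### D.3 Proof of Lemma 7

Suppose that $\|\nabla F(\xi)+\mu\xi\|<\kappa$. Let $g$ be the first stage with $t_g<1$, so that $\Psi(t_{g-1})=1$. We drop the superscript $g$.

*The block $y$.* As a function of $y$, $F$ equals $U(\tilde y)+\omega(\|y\|)$ plus a constant, where

$$U(y)=W(y;\bar w)-J^{-20}\Phi(t_g)\bar\chi(y_J).$$

We have $|\langle y_{\ell-1}\otimes y_{\ell-1},y_\ell\rangle|\le\frac12(\|y_{\ell-1}\|^4+\|y_\ell\|^2)$. So for $\|y\|\ge J$,

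$$\langle\nabla U(y),y\rangle\ge\tfrac12\sum_\ell\|y_\ell\|^4-4\|y\|^2\ge\Big(\frac{J^2}{2(J+1)}-4\Big)\|y\|^2\ge\|y\|.$$

For such $y$, the radial derivative of $F$ in this block is at least $\varsigma'(\|y\|)+\omega'(\|y\|)\ge1$. The term $\mu y$ only increases it. Hence $\|y\|<J$ and $\tilde y=y$, and

$$\|\nabla_yW(y;\bar w)\|\le\kappa+\kappa J+12J^{-18}\le J^{-15}.$$

Lemmas 5 and 6 give $\bar\chi(y_J)\ge\beta^2/3200-2/N\ge J^{-3}$.

*The block $z$.* This block of $\nabla F+\mu\xi$ is $-c_1v+c_2z/\|z\|$, where $c_2=\omega'(\|z\|)+\mu\|z\|$. On the ball of radius $3J$ we have $|W(\cdot\,;\bar w)|\le J^{23}$ for every key. So stage $g+1$, if it exists, makes a nonnegative contribution to $c_1$. Thus $c_1\ge J^{-23}\Phi'(t_g)\ge0$. In particular, $c_1\ge J^{-23}$ when $\|z\|\le2J$.

If $\|z\|\le J$, the block has norm at least $J^{-23}-\kappa J>\kappa$.

If $\|z\|>J$, then $\langle v,z\rangle/\|z\|\le\frac12$. The squared norm of the block is then at least $c_1^2+c_2^2-c_1c_2\ge\frac34\max\{c_1,c_2\}^2$. Either $c_1\ge J^{-23}$ or $c_2\ge1$, so the norm again exceeds $\kappa$.

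Both cases contradict our supposition. ∎

### D.4 Proof of Theorem 3

*Step 1: bounds on the chain.* The map $y\mapsto\tilde y$ has range in the ball of radius $3J$, and its first two derivatives are $\mathcal O(1)$. Each block of $\xi$ occurs in at most two summands of (6). We also have $\|w_i\|\le2k$, $\|\bar w\|\le2$ and $\omega\ge0$. Together with Lemma 6, these facts give a number $\Gamma=J^{\mathcal O(1)}\ge1$, independent of $d$ and $P$, such that for all keys

$$\mathrm{Lip}(\nabla F_i)\le k\Gamma,\quad\|\nabla F_i\|\le kG,\quad\|\nabla F\|\le G,\quad|F_i(0)|\le\Gamma,\quad F(0)-\inf F\le\Gamma P,$$

where $G=\Gamma\sqrt P$.

*Step 2: transfer to the manifold.* Take $n=1+\dim\xi$, with $d\ge r$, and put $R=12G/\kappa$. Write the first column of $X$ as $x=(x_0,x')$, where $x_0$ is a scalar. Let $\vartheta$ be a fixed smooth radial cutoff that equals $1$ for $\|x\|\le\frac32$ and $0$ for $\|x\|\ge2$. Define

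$$f_i(X)=Z^{-1}\vartheta(x)\,x_0\big(F_i(Rx')-4RG\big),\qquad Z=C_1k\Gamma R^2.$$

On $\|x\|\le2$, the function $x_0(F_i(Rx')-4RG)$ has value, gradient and gradient Lipschitz constant of size $\mathcal O(k\Gamma R^2)$. For a large absolute constant $C_1$, both $f_i$ and $\nabla f_i$ are therefore $1$-Lipschitz everywhere.

For $X\in\mathrm{St}(n,r)$, put $\xi=Rx'$ and $\Sigma=4RG-F(\xi)$. Then $\Sigma\in[2RG,6RG]$, and $Zf(X)\ge-\Sigma\ge\inf F-4RG$. Let $X_{\rm init}$ have first column $(1,0)$. Its gap is at most $\Delta\triangleq\Gamma P/Z$, which proves (a). Set $\varepsilon=R\kappa/(4Z)$. Then

$$\Delta\varepsilon^{-2}=16C_1\Gamma^2\kappa^{-2}kP\le PN^{1/3}\log^CN.$$

The first column of $Z\operatorname{grad}f(X)$ has the form $(g_0,g')=(-\Sigma,\,x_0R\nabla F(\xi))-\lambda x$ for a scalar $\lambda$. By Cauchy–Schwarz,

$$Z\|\operatorname{grad}f(X)\|\ge\|x_0g'-g_0x'\|=R\,\big\|x_0^2\nabla F(\xi)+\Sigma\xi/R^2\big\|.$$

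If $x_0^2<\frac12$, then $\|\xi\|\ge R/\sqrt2$, and the last norm is at least $\sqrt2G-G/2\ge\kappa/2$. If $x_0^2\ge\frac12$, then $\mu=\Sigma/(R^2x_0^2)$ lies in $[0,\kappa]$, so Lemma 7 is available. Therefore

$$\text{all keys regular and }t_P<1\quad\Longrightarrow\quad\|\operatorname{grad}f(X)\|\ge2\varepsilon.\tag{10}$$

*Step 3: the keys are regular.* Realize $e$ as the normalized projection onto $b^\perp$ of a standard Gaussian vector, and let $\gamma$ be a standard normal variable. As $d\to\infty$, the law of large numbers gives

$$\|(b+\beta e)_-\|^2\to\mathbb E(1+\beta\gamma)_-^2\le\exp(-J^2/2)$$

in probability. So all $P$ keys are regular with probability tending to one.

*Step 4: one stage per pass.* A query to $f_i$ either returns zero or is determined by $F_i$ and $\nabla F_i$ at a point with $\|\xi\|\le2R$.

Obtain $F_i^{[j]}$ from (6) by deleting the $\chi$-terms with $g\ge j$ and the $\Psi$-terms with $g>j$. This function depends only on $w_i^j$ and on the keys and vectors $v^g$ of the stages $g<j$. Call a query $\xi$, made at a visit to $i$ in pass $j$, *quiet* if for every $g\ge j$

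$$t_g<\tfrac12,\qquad\|(D_i^g)^{1/2}\tilde y_J^g\|<1/N,\qquad\|D_0^g\tilde y_J^g\|<1/N.$$

In a neighborhood of a quiet query, $F_i=F_i^{[j]}$.

Run the algorithm with $F_i^{[j]}$ in place of $F_i$ during pass $j$, and fix $i$ and $j$. The algorithm visits $i$ at most once in this pass and submits its queries simultaneously. Whether it makes this visit, and which points it queries, are therefore determined by

- its own randomness,
- the keys and vectors $v^g$ with $g<j$, and
- the vectors $w_{i'}^j$ with $i'\ne i$.

Condition on all of these.

Both $u_i^j$ and $h^j$ are orthogonal to $b$ and to every $w_{i'}^j$ with $i'\ne i$. Their conditional laws are invariant under the orthogonal maps that fix those $N$ vectors. Each is thus uniform on the unit sphere of a subspace of dimension $d-N$. For $g>j$, each of $u_i^g$ and $h^g$ is uniform on the unit sphere of $b^\perp$.

By their definitions,

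$$D_i\preceq2^J(u_iu_i^\top)^{(J)},\qquad D_0\preceq2^J(hh^\top)^{(J)}.$$

Hence, for every $g\ge j$ and $D\in\{D_i^g,D_0^g\}$, the conditional expectations satisfy

$$\mathbb E\langle\tilde y_J^g,D\tilde y_J^g\rangle\le\frac{9J^22^J}{d-N},\qquad\mathbb E\,t_g^2\le\frac{4R^2}d.$$

The output of this run is independent of $v^P$, so the second bound also holds for its value of $t_P$.

There are at most $PNK$ queries, and $R$ does not depend on $d$. Apply Markov's inequality and a union bound. With probability tending to one as $d\to\infty$, every query is quiet and the output has $t_P<1$. On this event, induction over the visits shows that the true run coincides with the modified run.

These estimates are uniform over algorithms. Choose $d$ so large that this event and the event of Step 3 hold together with probability at least $3/4$. Then (10) gives $\mathbb E\|\operatorname{grad}f(\hat X)\|\ge3\varepsilon/2$, which proves (b). ∎
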